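# Removing Nonlinear Constraints from Separable Convex Transportation-Cost UFL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The UFL (Uncapacitated Facility Location) problem with separable convex quadratic transportation costs has a small exact MILP reformulation. We ask how much of the nonlinearity can be removed when shipping $x$ units on an arc costs a multiple of some other increasing, strictly convex function $\zeta(x)$. Reformulations must be exact, but they may have arbitrary real coefficients and any number of integer variables. Let there be $m$ facilities and $n$ customers, with arbitrary demands.

For polynomial $\zeta$, the answer is all or nothing. If $\zeta$ is a shifted power, no nonlinear constraint is needed. Otherwise, some instances need $\Omega(mn)$ polynomial constraints of bounded degree and arity, unless the formulation has size $\Omega(2^m/(mn))$. Among all real-analytic $\zeta$, only shifted integer powers and exponentials always admit polynomial-size MILP reformulations. Every other one requires size $\Omega(2^m/m^{5/2})$, already with one customer.

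**Keyword(s):** facility location, mixed integer nonlinear programming, reformulation, lower bounds

## Introduction

Many MINLP (Mixed Integer NonLinear Programming) problems can be written as

$$\min\ \{c^Ty+z(y)\ :\ y\in\{0,1\}^m\},$$

where $z(y)$ is the optimal value of a convex program whose variables are switched on and off by $y$. Only the $2^m$ numbers $z(y)$ matter for the choice of $y$. A model may therefore need far fewer nonlinear constraints than it appears to.

Günlük, Lee and Weismantel [8, Lemma 2.2] found a striking example. For UFL with arc costs $q_{ij}x_{ij}^2$ and unit demands, the optimality conditions let one replace the cost $\phi_j$ of customer $j$ by a variable subject to $q_{ij}x_{ij}\le\phi_j$. The result is an exact MILP (Mixed Integer Linear Programming) reformulation. The same report considers arc costs $q_{ij}x_{ij}^r$ and $q_{ij}\zeta(x_{ij})$, but linearizes only the quadratic. We ask what the best analogue is for other costs.

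We give two answers, for increasing and strictly convex $\zeta$.

- Let $\zeta$ be a polynomial that is not a shifted power, such as $x^2+x^3$ or $x+x^5$. Count polynomial constraints of bounded degree in a bounded number of variables. The obvious model has one per arc. On some instances this number cannot be reduced by more than a constant factor unless the size grows to $\Omega(2^m/(mn))$ (Theorem 2.5).
- Let $\zeta$ be real-analytic. A polynomial-size MILP reformulation exists for all instances if and only if $\zeta$ is a shifted integer power or an exponential. In every other case, a complete table of the values $z(y)$ is optimal in the worst case, up to a factor polynomial in $m$ (Theorems 1.3 and 3.6).

The lower bounds are unconditional. They concern exact reformulations of instances with generic real weights and demands. They say nothing against small approximate formulations such as those of [3].

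Later work on the quadratic model includes the perspective reformulation [9] and a projection that leaves one cone per customer [6]. Our upper bounds use established devices for linearizing ratios and products [12, 16]. The size bounds of [4, 13] for mixed-integer formulations restrict the number of integer variables, which we do not. Our counting step adapts the dimension argument of Shoup and Smolensky [14] for arithmetic circuits. Generic coordinates were used against linear extended formulations in [5], and the algebraic degree of a single polynomial program is studied in [11]. Our main task is to show that the optimal values of exponentially many different subproblems are unrelated, although they depend on the same few data and have no closed form. We know of no earlier lower bound on the number of nonlinear constraints for this problem.

Section 1 defines reformulations and gives the constructions. Section 2 treats polynomial costs. Section 3 extends the MILP lower bound to analytic costs.

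## 1 The UFL problem

Let $M:=\{1,\dots,m\}$, with $m\ge2$, be the facilities, and let $N:=\{1,\dots,n\}$ be the customers. We are given opening costs $c_i\ge0$, demands $d_j>0$ and weights $q_{ij}>0$. The problem is

$$\mathrm P_\zeta:\qquad\begin{aligned}\min\ &c^Ty+\sum_{j\in N}\sum_{i\in M}q_{ij}\,\zeta(x_{ij})\\ \text{subject to: }&0\le x_{ij}\le d_jy_i, &&\text{for } i\in M,\ j\in N,\\ &\textstyle\sum_{i\in M}x_{ij}=d_j, &&\text{for } j\in N,\\ &y\in\{0,1\}^M.\end{aligned}$$

Throughout, $\zeta:[0,\infty)\to\mathbb R$ is continuous, increasing, strictly convex, and real-analytic on $(0,\infty)$, with $\zeta(0)=0$. Asymptotic constants may depend on $\zeta$. We call $\zeta$ *special* if it is a positive multiple of

$$(x+s)^r-s^r\quad(r\ge2\text{ an integer},\ s\ge0)\qquad\text{or}\qquad e^{\lambda x}-1\quad(\lambda>0).$$

An *instance* is a choice of $(q,d)$. For a nonempty set $S$ of open facilities, let $z_j(S)$ be the least cost of serving customer $j$, and let $z(S):=\sum_jz_j(S)$. We write $q(S)$ for $\sum_{i\in S}q_i$, and similarly for other vectors.

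An instance is *interior* if, for every $S$ and $j$, the optimal flow is positive on all of $S$. Optimal flows are unique and continuous in the data, and they equal $d_j/|S|$ when all weights are 1. So all instances with given demands and weights close to 1 are interior, as are their small perturbations. In an interior instance, $z$ is strictly decreasing under inclusion, and the optimal flows satisfy

$$q_{ij}\,\zeta'(x_{ij})=v_j\quad(i\in S),\qquad\sum_{i\in S}x_{ij}=d_j,\tag{1}$$

for some multipliers $v_j>0$.

### 1.1 Reformulations

A *formulation* has the binary variables $y$ and any further continuous or integer variables. It minimizes $c^Ty$ plus an affine function, subject to linear constraints and $p$ nonlinear constraints. Each nonlinear constraint is a polynomial inequality, convex or not, of degree at most $\delta$ in at most $\delta$ variables. Here $\delta\ge2$ is a fixed constant, so three-dimensional second-order cones are allowed when $\delta\ge3$.

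The coefficients are real numbers that may depend in any way on $(q,d)$, but not on $c$. The *size* $\sigma$ is the number of nonzero coefficients. The formulation is a *reformulation* if, for every $c\ge0$, it has an optimal solution, and the $y$ of each optimal solution is optimal for $\mathrm P_\zeta$. It is an *MILP reformulation* if also $p=0$.

Every instance has an MILP reformulation of size $O(2^m)$. Send a unit flow through the complete binary decision tree on $y$, and charge $z(S)$ at the leaf of $S$.

Let $\hat z(S)$ be the optimal value of a formulation when $c=0$ and $y$ is fixed to the incidence vector of $S$.

**Lemma 1.1.** *For a reformulation of an interior instance, $\hat z(S)$ is attained for every nonempty $S$, and $\hat z-z$ is constant.*

*Proof.* Take a nonempty $S$ and $i\notin S$. Let $b:=z(S)-z(S+i)>0$. Set $c=0$ on $S$, and make $c$ very large outside $S+i$. For small $\epsilon>0$, the unique optimal set of $\mathrm P_\zeta$ is $S$ when $c_i=b+\epsilon$, and it is $S+i$ when $c_i=b-\epsilon$. So both values are attained, and $|\hat z(S)-\hat z(S+i)-b|\le\epsilon$. Let $\epsilon\to0$. Every nonempty set is joined to $M$ by such steps. □

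In the next two subsections we treat each customer separately and drop the index $j$.

### 1.2 Power Case

Let $\zeta(x)=(x+s)^r-s^r$ with real $r>1$, and put $a_i:=q_i^{-1/(r-1)}$. On a set $T$ of $k$ facilities, the solution of (1) and its cost are

$$x_i=\frac{a_i(d+ks)}{a(T)}-s,\qquad\frac{(d+ks)^r}{a(T)^{r-1}}-s^rq(T).\tag{2}$$

For $s=0$ this is [8, Lemma 1.2]. When $r$ is also an integer, we can stack $r-1$ copies of the min-max model of [8].

**Lemma 1.2.** *Let $\zeta(x)=x^r$ with an integer $r\ge2$. Set $\phi^0:=d$ and $U_l:=d/(\min_ia_i)^{l-1}$. For $y$ the incidence vector of $S\neq\emptyset$, the minimum of $d^{r-1}\phi^{r-1}$ subject to*

$$0\le x^l_i\le U_ly_i,\qquad x_i^l\le a_i\phi^l,\qquad\sum_{i\in M}x^l_i=\phi^{l-1}\qquad(i\in M,\ 1\le l\le r-1)$$

*is $z(S)$. Here the superscripts on $x$ and $\phi$ are indices.*

*Proof.* Summing over $i\in S$ gives $\phi^{l-1}\le a(S)\phi^l$. Equality holds for all $l$ at the feasible point $\phi^l=d/a(S)^l$, $x_i^l=a_i\phi^ly_i$. Now compare with (2). □

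### 1.3 Shifted Power and Exponential Cases

Here some open facilities may ship nothing, so we use a disjunction.

**Theorem 1.3.** *If $\zeta$ is special, then every instance has an MILP reformulation of size $O(m^3n)$ whose only integer variables are the $y_i$.*

*Proof.* Absorb the positive multiple into $q$, and sort so that $q_1\le\dots\le q_m$. By the KKT conditions, the support of the optimal flow is $T=S\cap\{1,\dots,h\}$ for some $h$.

For $1\le k\le h\le m$ we build a polytope $\Pi_{hk}$ with $0\le y\le1$ and $\sum_{i\le h}y_i=k$. At a binary $y$ with this sum, it will be nonempty exactly when the solution of (1) on $T$ is nonnegative. A coordinate $\phi$ will then equal the cost of that solution. We may multiply a bounded variable by $y_i$, because four linear inequalities describe such a product exactly when $y_i$ is binary.

For a shifted power, impose $\psi_0=1$ and $\sum_{i\le h}a_iy_i\psi_l=\psi_{l-1}$ for $1\le l<r$. Then $\psi_l=a(T)^{-l}$. By (2), the cost and the conditions $x_i\ge0$ for $i\in T$ are linear in $y$ and $\psi$.

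For an exponential, the flows are $x_i=(w-\log q_i)/\lambda$, where $kw=\lambda d+\sum_{i\le h}y_i\log q_i$. Impose $y_i(w-\log q_i)\ge0$ for $i\le h$. The cost is $ke^w-q(T)$, and $e^w=\psi_h$ for the recursion

$$\psi_0=e^{\lambda d/k},\qquad\psi_i=\psi_{i-1}+(q_i^{1/k}-1)\,y_i\psi_{i-1}.$$

Each $\Pi_{hk}$ has size $O(m)$. The convex hull of the union of their projections onto $(y,\phi)$ has an extended formulation of size $O(m^3)$, by Balas's theorem [1]. A binary $y$ is a vertex of the cube, so only points with that same $y$ can occur in a convex combination. Each such point gives the cost of a feasible flow, and one gives the optimal cost. □

## 2 Polynomial-cost UFL

We first show that the optimal values of a small formulation satisfy many algebraic relations. We then show that the values $z(S)$ do not.

### 2.1 Size lower bounds

We use quantifier elimination in the following form [2, Theorem 14.16]. Consider a formula with one block of $b$ existential quantifiers, involving integer polynomials of degree at most $e\geq 2$. It is equivalent over $\mathbb R$ to a quantifier-free formula involving integer polynomials of degree $e^{O(b)}$. This degree does not depend on the number of polynomials or of free variables.

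**Lemma 2.1.** *There is an integer $C=C(\delta)\ge2$ with the following property. Consider a formulation of size $\sigma$ with nonzero coefficients $\theta$, and let $\Delta:=C^p$. Then every attained value $\hat z(S)$ is a root of a nonzero polynomial of degree at most $\Delta$, whose coefficients are integer polynomials in $\theta$ of degree at most $(\sigma+1)\Delta$.*

*Proof.* Fix all integer variables at an optimal solution, and add a variable $\phi$ equal to the objective. All coefficients are now integer polynomials in $\theta$ of degree at most 1. Let $\omega$ be the continuous variables that occur in nonlinear constraints. There are at most $\delta p$ of them.

Project the linear system onto $(\omega,\phi)$. By Cramer's rule, the extreme rays of the projection cone can be taken to have entries that are signed minors of order at most $\sigma$. So the coefficients of the projected inequalities are integer polynomials in $\theta$ of degree at most $\sigma+1$. If $p=0$, the least feasible $\phi$ is a ratio of two of them, and we are done.

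Otherwise, treat the coefficients of the projected inequalities and of the nonlinear constraints as free variables, and eliminate $\omega$. The resulting polynomials have degree $(\delta+1)^{O(\delta p)}\le C^p$. Substitute the actual coefficients. The least feasible $\phi$ is a boundary point of the set of feasible $\phi$. It is therefore a root of one of these polynomials that is not identically zero in $\phi$. □

**Lemma 2.2.** *Consider a reformulation of an interior instance, with $\sigma$ and $\Delta$ as above. Suppose that there are sets $S_1,\dots,S_\ell$ for which the numbers*

$$\prod_{a=1}^\ell z(S_a)^{h_a},\qquad0\le h_a<2\Delta,\tag{3}$$

*are linearly independent over $\mathbb Q$. Then $\sigma=\Omega\big(\ell/(m+\log\Delta)\big)$.*

*Proof.* By Lemma 1.1, adding a constant to the objective gives $\hat z=z$. The size is then at most $\sigma':=\sigma+1$. Let $B:=(\sigma'+1)\Delta$, and let $\beta_a\ne0$ be the leading coefficient of the polynomial that Lemma 2.1 provides for $z(S_a)$.

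By polynomial division, $\beta_a^{2\Delta}z(S_a)^h$ for $h<2\Delta$ is a combination of $1,z(S_a),\dots,z(S_a)^{\Delta-1}$. Its coefficients are integer polynomials in $\theta$ of degree at most $2\Delta B$. So after multiplication by $\prod_a\beta_a^{2\Delta}$, all numbers (3) lie in a rational vector space of dimension at most $\Delta^\ell(2\Delta B\ell+1)^{\sigma'}$. Independence gives

$$2^\ell\le(2\Delta B\ell+1)^{\sigma'}.$$

We may assume $\sigma\le\ell\le2^m$, and then $\log(2\Delta B\ell+1)=O(m+\log\Delta)$. □

### 2.2 Degrees of optimal values

Let $\zeta$ be a polynomial that is not special. Put $g:=\zeta'$ and $\rho:=\deg g$. Since $g$ is positive on $(0,\infty)$, it would be special if it had just one distinct root. So it has at least two, and then some root of $g'$ is not a root of $g$. Thus $g$ has a nonzero critical value.

Let $K_0\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $\zeta$. Fix an interior instance whose data $(q,d)$ are algebraically independent over $K_0$. Let $K\subset\mathbb C$ be the algebraic closure of the field generated over $K_0$ by all the data except $q_{11},\dots,q_{1n}$. Partial derivatives with respect to the data extend uniquely to the algebraic closure of $K_0(q,d)$.

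We use three standard facts about function fields in one variable over $K$ (see [15, Chapter 3]).

- The ramification index of a place in a compositum is the least common multiple of its indices in the factors (Abhyankar's lemma).
- Consequently, composita and Galois closures have no new branch points.
- An extension of a rational function field that is branched only over $0$ and $\infty$ is totally ramified there (Hurwitz's formula).

Fix a customer, drop the index $j$, and write $\partial_i:=\partial/\partial q_i$. Let $S=\{1\}\cup T$, where $1\notin T$ and $|T|=k\ge1$. With $x$ and $v$ from (1), define

$$E_S:=K(v,\ x_i:i\in T).$$

This field contains $x_1=d-x(T)$ and $q_1=v/g(x_1)$. Each $x_i$ with $i\in T$ is algebraic over $K(v)$, and $q_1$ is transcendental over $K$. Hence $E_S$ is a finite extension of both rational function fields $K(v)$ and $K(q_1)$.

**Lemma 2.3.**

*(i) $[E_S:K(q_1)]\ge2^k$, and some place over $q_1=0$ has ramification index at most $\rho!$.*

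*(ii) If $b\in K\setminus\{0\}$ is a branch point of $E_S/K(q_1)$, then $\partial_ib\ne0$ for $i\in T$, and $\partial_ib=0$ for $i\notin S$.*

*Proof.* (i) For $i\in T$, the finite branch points of $K(x_i)/K(v)$ are the points $q_i\gamma$, where $\gamma$ is a critical value of $g$. For $\gamma\neq0$, the point $q_i\gamma$ is not a branch point for any other $x_l$ with $l\in T$. So $x_i\notin K(v,\ x_l:l\in T-i)$, and $[E_S:K(v)]\ge2^k$.

At a zero of $v$, each $x_i$ with $i\in T$ takes a value that is a root of $g$. Then $x_1$ takes a value outside $K_0$, so $g(x_1)$ does not vanish there. Thus $q_1$ vanishes to the same order as $v$, and this order divides $\rho!$ by Abhyankar's lemma. Counting zeros gives $[E_S:K(q_1)]\ge[E_S:K(v)]$.

(ii) The extension is defined over the algebraic closure of $K_0(d,\ q_i:i\in T)$, so $b$ lies in that field. This proves the claim for $i\notin S$. Now let $P$ be a ramified place over $b$, and use bars for values at $P$. By the proof of (i), $\bar v\ne0$. All sums below are over $T$.

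Suppose that $\bar v=\infty$. Comparing leading terms in (1), the ratios of the $x_i$ with $i\in T$ take the same values as the ratios of certain $\alpha_i\in K$ with $\alpha_i^\rho=1/q_i$. The $\alpha_i$ are algebraically independent, so their sum is nonzero. Hence $b=(-\sum\alpha_i)^{-\rho}$, and $\partial_ib\ne0$ for every $i\in T$.

Suppose next that $\bar v$ is finite. Then all $\bar x_i$ are finite and all $g(\bar x_i)$ are nonzero. Put $\mu:=g'(\bar x_1)/g(\bar x_1)$. At $P$ we have the following identity of differentials:

$$\frac{\mathrm dq_1}{q_1}=\frac{\mathrm dv}{v}+\mu\sum\mathrm dx_i.\tag{4}$$

Assume that $g'(\bar x_l)=0$ for some $l\in T$. Then $\bar v=q_l\gamma$ for a nonzero critical value $\gamma$, and $l$ is unique. The $\bar x_i$ with $i\in T$ are algebraic over $K_0(q_i:i\in T)$, so $\bar x_1\notin K_0$ and $\mu\ne0$. Moreover, $x_l-\bar x_l$ is a local parameter, while $\mathrm dv$ and the other $\mathrm dx_i$ with $i\in T$ vanish at $P$. So (4) is nonzero, which contradicts ramification.

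Therefore $\tau_i:=g(\bar x_i)/g'(\bar x_i)$ is finite and nonzero for all $i\in T$, and $v-\bar v$ is a local parameter. Since $\mathrm dx_i=\tau_i\,\mathrm dv/v$ at $P$, ramification means that $1+\mu\sum\tau_i=0$. In particular, $\mu\ne0$. Apply $\partial_l$, for $l\in T$, to the equations $q_ig(\bar x_i)=\bar v$ and $b=\bar v/g(d-\sum\bar x_i)$. This gives

$$\frac{\partial_lb}{b}=\Big(1+\mu\sum\tau_i\Big)\frac{\partial_l\bar v}{\bar v}-\frac{\mu\tau_l}{q_l}=-\frac{\mu\tau_l}{q_l}\ne0.\qquad\square$$

Now restore the index $j$. List the sets $S$ with $1\in S$ and $|S|-1\ge(m-1)/2$ in order of nondecreasing cardinality. There are at least $2^{m-2}$ of them.

**Lemma 2.4.** *For $m$ large enough, depending only on $\zeta$, each listed $z(S)$ has degree at least $2^{mn/3}$ over the field generated over $\mathbb Q$ by the earlier values.*

*Proof.* Let $L_j$ be the Galois closure over $K(q_{1j})$ of the compositum of the fields $E_{S',j}$ with $S'$ earlier than $S$. Each such $S'$ misses an element of $S-1$. By Lemma 2.3(ii), $E_{S,j}$ and $L_j$ have no common branch point other than $0$ and $\infty$. Their intersection is therefore totally ramified over $0$, and its degree is at most $\rho!$ by Lemma 2.3(i). Since $L_j$ is Galois,

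$$[E_{S,j}L_j:L_j]=[E_{S,j}:E_{S,j}\cap L_j]\ge2^{(m-1)/2}/\rho!\ .$$

For large $m$, this is at least $2^{m/3}$.

The elements $q_{11},\dots,q_{1n}$ are algebraically independent over the algebraically closed field $K$. So the fields $E_{S,j}L_j$, for $j\in N$, are linearly disjoint over $K$. Their compositum thus has degree at least $2^{mn/3}$ over $L:=L_1\cdots L_n$. The field $L$ contains all earlier values. It remains to show that $L(z(S))$ contains every $E_{S,j}$.

The field $K(q_{11},\dots,q_{1n})$ is closed under all partial derivatives. Hence so is its algebraic extension by $z(S)$. By (1),

$$\partial z(S)/\partial q_{ij}=\zeta(x_{ij}),\qquad\partial z(S)/\partial d_j=v_j.$$

So this extension contains $v_j$, $\zeta(x_{ij})$ and $g(x_{ij})=v_j/q_{ij}$. For a transcendental $X$, the degree $[K_0(X):K_0(\zeta(X),g(X))]$ divides both $\rho+1$ and $\rho$, so it is 1. Hence the extension contains $x_{ij}$ for every $i\in S-1$. □

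**Theorem 2.5.** *Let $\zeta$ be a polynomial that is not special, and fix $\delta$. There is a $\kappa>0$ such that, for all large $m$ and all $n\ge1$, some instance has the following property. Every reformulation with at most $\kappa mn$ nonlinear constraints has size at least $\kappa2^m/(mn)$.*

*Proof.* Take the instance fixed above, and let $\kappa\le1/(4\log_2C)$. For large $m$, we then have $2\Delta\le2^{mn/3}$. By Lemma 2.4, the products (3) formed from the listed sets are linearly independent over $\mathbb Q$. Apply Lemma 2.2 with $\ell\ge2^{m-2}$ and $\log\Delta=O(mn)$, and decrease $\kappa$ if necessary. □

For $\delta\ge\deg\zeta$, the $mn$ constraints $\zeta(x_{ij})\le\phi_{ij}$ give a reformulation of size $O(mn)$. So the order $mn$ is best possible. The restriction to polynomials cannot be dropped. For $\zeta(x)=x^{3/2}$, formula (2) shows that one constraint $\phi^2\alpha\ge d^3$ per customer suffices, with $\phi\ge0$ and $\alpha=\sum_ia_iy_i$.

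## 3 UFL with analytic costs

We now return to a general $\zeta$, take one customer, and consider MILP reformulations. The optimal values need no longer be algebraic, so we distinguish them by their complex singularities.

Call $\ell$ functions *independent* if their $2^\ell$ square-free products are linearly independent over $\mathbb C$. Suppose that $\ell$ of the values $z(S)$ are analytic and independent as functions of the data, on a ball of interior instances. Each nontrivial rational combination of their products then vanishes only on a null set, and there are countably many such combinations. By Lemma 2.2 with $\Delta=1$, almost every instance in the ball requires MILP reformulations of size

$$\Omega(\ell/m).\tag{5}$$

**Lemma 3.1.** *Let $f_1,\dots,f_\ell$ be holomorphic near a point of $\mathbb C$. Suppose that, for each $a$, there is a path from that point along which $f_1,\dots,f_{a-1}$ continue holomorphically, but $f_a$ does not continue meromorphically. Then $f_1,\dots,f_\ell$ are independent.*

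*Proof.* Take the least $a$ for which $f_1,\dots,f_a$ are dependent. Then $f_a$ is a quotient of polynomials in $f_1,\dots,f_{a-1}$, with a denominator that is not identically zero. This quotient continues $f_a$ meromorphically along the path. □

### 3.1 Noninteger powers

**Lemma 3.2.** *Let $\zeta(x)=(x+s)^r-s^r$, where $s\ge0$ and $r>1$ is not an integer. Then $2^{m-1}-1$ of the values $z(S)$ are independent near $q=(1,\dots,1)$, $d=1$.*

*Proof.* Fix $d=1$, and fix $a_2,\dots,a_m$ near 1 with distinct subset sums. For $S\supsetneq\{1\}$, view (2) as a function of $a_1$. It continues through the upper half-plane to every negative real point except $-a(S-1)$, where it is not meromorphic. These exceptional points are distinct, so Lemma 3.1 applies. Independence on this slice implies independence. □

### 3.2 Fronts

Choose $x_0>0$ with $\zeta''(x_0)>0$, and scale $\zeta$ so that $\zeta'(x_0)=1$. Let $H$ be the local inverse of $\log\zeta'$. Then $H(0)=x_0$ and $\tau:=H'(0)>0$.

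Suppose that $H'(t)=\tau e^{\lambda t}$ for some real $\lambda$. Then $\zeta'=(\lambda x+\beta)\zeta''$ near $x_0$, for a constant $\beta$, and hence on all of $(0,\infty)$. As $\zeta'>0$ and $\zeta''\ge0$, we get $\lambda,\beta\ge0$. So $\zeta$ is a multiple of an exponential or of a shifted power, and Theorem 1.3 or Lemma 3.2 applies. These are the functions with linear risk tolerance, familiar from linear sharing rules [17].

In this subsection we assume that $H'$ is not of this form. Moving $x_0$ slightly and rescaling, we may also assume $H''(0)\ne0$.

Consider $k$ open facilities with $q_i=e^{u_i}$, for $(u,d)$ near $(0,kx_0)$. Writing $v=e^w$, equations (1) become

$$x_i=H(w-u_i),\qquad\sum_{i=1}^kH(w-u_i)=d.$$

The optimal value $F(u,d)$ is holomorphic near $(0,kx_0)$, and $\partial F/\partial d=e^w$.

A *sector* is a set $W=\{\nu b:0<|b|<\eta,\ |\arg b|<\pi/4\}$, with $|\nu|=1$ and $\eta>0$. Given a partition of $\{1,\dots,k\}$ into classes, a vector is *balanced* if it is constant on each class. A *front* consists of such a partition, a point $u^*\in\mathbb C^k$, a function $D$ holomorphic near $u^*$, and a sector $W$, satisfying the following conditions.

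(a) There are at most six classes, and at most three of them have more than one element.

(b) The gradient of $D$ at $u^*$ is balanced and has no zero entry.

(c) $F$ continues holomorphically from $(0,kx_0)$ to $(u^*,D(u^*)+\nu\eta/2)$, along a path on which $u$ is balanced. This continuation extends holomorphically to $\{(u,d):u\text{ near }u^*,\ d\in D(u)+W\}$.

(d) For no $u$ near $u^*$ does $F(u,\cdot)$ extend meromorphically from $D(u)+W$ to a neighborhood of $D(u)$.

**Lemma 3.3.** *If $F$ has a front and $m\ge2k$, then at least $4^k/(64k^{3/2})$ of the values $z(S)$ are independent near $q=(1,\dots,1)$, $d=kx_0$.*

*Proof.* To each class $h$, of size $k_h$, assign $2k_h$ facilities of its own. Consider the sets $S$ that consist of exactly $k_h$ facilities from each class $h$. By (a) and $\binom{2b}{b}\ge4^b/(2\sqrt b)$, there are at least $4^k/(64k^{3/2})$ such sets.

Write $z(S)=F(u_S,d)$, where $u_S$ lists the log-weights of $S$ in a fixed order that respects classes. Move all facilities of each class together along the path in (c). Any relation among the $z(S)$ continues to a neighborhood of the endpoint.

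Let $u_h^*$ and $D_h$ be the entries of $u^*$ and $\nabla D(u^*)$ on class $h$. Give facility $i$ of class $h$ the log-weight $u_h^*+\epsilon2^i\nu/D_h$. Then

$$D(u_S)=D(u^*)+\epsilon\nu\sum_{i\in S}2^i+O(\epsilon^2).$$

Order the sets by $\sum_{i\in S}2^i$, and take $\epsilon>0$ small. The point $d_0:=D(u^*)+\nu\eta/2$ lies in every $D(u_S)+W$. Also, $D(u_S)\in D(u_{S'})+W$ whenever $S'$ precedes $S$. Sectors are convex, so all earlier functions of $d$ continue holomorphically along the segment from $d_0$ to $D(u_S)$. By (d), $F(u_S,\cdot)$ does not continue meromorphically along it. Lemma 3.1 now excludes any relation. □

It remains to find fronts. Let $R$ be the universal cover of the Riemann surface of all holomorphic continuations of $H$, and let $t:R\to\mathbb C$ be the projection. The function $\Psi:=\zeta\circ H$ satisfies $\Psi'=e^tH'$, so it too is holomorphic on $R$.

**Lemma 3.4.** *If $\operatorname{Re}H'<0$ somewhere on $R$, then $F$ has a front for all large $k$.*

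*Proof.* Choose $A\in R$ with $\operatorname{Re}H'(A)=-\alpha<0$. Continuing along the conjugate path gives a point $\bar A$ at which $H'$ takes the conjugate value. Let $l:=\lfloor k\tau/(2\tau+2\alpha)\rfloor$. As $k\to\infty$, we have $k-2l\to\infty$ and $2l\alpha/(k-2l)\to\tau$. Since $H''(0)\ne0$, for large $k$ there is a point $B$ near $0$ with $H'(B)=2l\alpha/(k-2l)$ and $H''(B)\ne0$.

Let $P_1,\dots,P_k$ consist of $l$ copies of $A$, $l$ copies of $\bar A$, and $k-2l$ copies of $B$. Then

$$\sum_iH'(P_i)=0,\qquad H'(P_i)\ne0\ \text{ for all }i.\tag{6}$$

We claim that, by moving three copies of $B$ slightly, we can keep (6) and also have $\sum_iH''(P_i)\ne0$. Write $H''=G(H')$ near $B$. If the claim fails, then $G(b_1)+G(b_2)+G(b_3)$ is constant for $b_1,b_2,b_3$ near $H'(B)$ with sum $3H'(B)$. So $G$ is affine, and $H''=\lambda H'+\mu$ near $B$ and hence on all of $R$. Summing over the $P_i$ gives $k\mu=0$. Then $H'=\tau e^{\lambda t}$, which we have excluded.

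The classes are the three moved points, taken singly, and the three groups of equal points. Let $u_i^*:=-t(P_i)$, and let $H_i$ be the branch of $H$ at $P_i$. For $u$ near $u^*$, the function $w\mapsto\sum_iH_i(w-u_i)$ has a nondegenerate critical point $w_c(u)$ near $0$. Let $D(u)$ be its critical value. Then $\partial D/\partial u_i(u^*)=-H'(P_i)$, which gives (b).

For $d-D(u)$ in a small sector with $\nu=1$, the equation $\sum_iH_i(w-u_i)=d$ has a holomorphic solution

$$w=w_c(u)+\gamma(u)\sqrt{d-D(u)}+O(|d-D(u)|),\qquad\gamma(u)\ne0.$$

So $\partial F/\partial d=e^w$ is not meromorphic at $D(u)$, which gives (d).

For (c), observe that $F=\sum_ie^{w-t(Q_i)}\Psi(Q_i)$ is holomorphic in $(Q,w)\in R^k\times\mathbb C$. The map to $(u,d)$ given by $u_i=w-t(Q_i)$ and $d=\sum_iH(Q_i)$ is locally invertible wherever $\sum_iH'(Q_i)\ne0$. The points with balanced $Q$ form a connected complex manifold. Removing the zero set of this sum, which is a proper analytic subset, leaves it connected. What remains contains both the base point and the point of our branch over $(u^*,D(u^*)+\eta/2)$. A path between them gives the continuation. □

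In the remaining case we use Minty's parametrization of a monotone graph [10].

**Lemma 3.5.** *If $\operatorname{Re}H'\ge0$ on all of $R$, then $F$ has a front for every $k\ge2$.*

*Proof.* Let $\beta:=(k-1)\tau$. Let $t=T(\xi)$ be the local inverse of $\xi=H(t)-x_0+\beta t$, and let $\mathbb D$ be its disc of convergence about $0$. Put $X(\xi):=x_0+\xi-\beta T(\xi)$.

Any point of $\mathbb D$ with $T'\ne0$ can be reached from $0$ by a path avoiding the zeros of $T'$. Along that path, $X$ gives a continuation of $H$ as a function of $t$. So $\operatorname{Re}(1/T')=\operatorname{Re}H'+\beta\ge\beta$ there, and $|T'|\le1/\beta$ on $\mathbb D$.

If $\mathbb D=\mathbb C$, then $T'$ is constant by Liouville's theorem, and so is $H'$. This is excluded. So $T$ has a singular point $\xi^*$ on the boundary of $\mathbb D$. Being Lipschitz, $T$ extends continuously to that boundary.

Take the classes $\{1\}$ and $\{2,\dots,k\}$. Describe facility 1 by $\xi\in\mathbb D$, so that $w=T(\xi)+u_1$, and keep $w-u_i$ near $0$ for $i\ge2$. The demand equation becomes $\Gamma_u(\xi)=d$, where

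$$\Gamma_u(\xi):=X(\xi)+\sum_{i\ge2}H(w-u_i),\qquad\Gamma_u'(\xi)=1+T'(\xi)\Big(\sum_{i\ge2}H'(w-u_i)-\beta\Big).$$

Here $F$ is holomorphic in $(u,\xi)$, since the continuation of $\zeta(x_1)$ is a primitive of $e^TX'$ on $\mathbb D$. Move $\xi$ along the radius toward $\xi^*$, with $u=(-T(\xi),0,\dots,0)$. Then $\Gamma_u'=1$, so $F$ continues as a function of $(u,d)$.

Set $u^*:=(-T(\xi^*),0,\dots,0)$ and $D(u):=\Gamma_u(\xi^*)$. The gradient of $D$ at $u^*$ is $(\beta,-\tau,\dots,-\tau)$, which gives (b).

Let $\Lambda:=\mathbb D\cap\{|\xi-\xi^*|<2\eta\}$. For small $\eta$ and $u$ near $u^*$, we have $|\Gamma_u'-1|\le1/10$ on this convex set. So $\Gamma_u$ is bi-Lipschitz on $\Lambda$. Let $W$ be the sector with this $\eta$ and with $\nu:=-\xi^*/|\xi^*|$.

For $b\in W$ and $\eta$ small, the closed disc of radius $|b|/4$ about $\xi^*+b$ lies in $\Lambda$. On its boundary, $|\Gamma_u(\xi)-D(u)-(\xi-\xi^*)|\le|b|/8$. By Rouché's theorem, $D(u)+b\in\Gamma_u(\Lambda)$. So $\xi$, and with it $F$, is holomorphic for $d\in D(u)+W$. We complete the path inside the connected set of pairs $(u,\xi)$ with $\xi\in\Lambda$ and $u$ balanced and near $u^*$. This gives (c).

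Suppose that (d) fails for some $u$. Then $e^w$ extends meromorphically to $D(u)$. It has a finite nonzero limit there from within the sector, so $w$ extends holomorphically. The same then holds for

$$t=w-u_1,\qquad X=d-\sum_{i\ge2}H(w-u_i),\qquad\xi=X-x_0+\beta t.$$

The derivative of $\xi$ with respect to $d$ is $1/\Gamma_u'$ on the sector, so it is nonzero at $D(u)$. Hence $t$ is a holomorphic function of $\xi$ near $\xi^*$, and it extends $T$. This contradicts the choice of $\xi^*$. □

### 3.3 The classification

**Theorem 3.6.** *Let $\zeta$ satisfy the standing assumptions of Section 1. If $\zeta$ is not special, then for all large $m$ there is a one-customer instance for which every MILP reformulation has size $\Omega(2^m/m^{5/2})$. Hence all instances have MILP reformulations of polynomial size if and only if $\zeta$ is special.*

*Proof.* If $H'(t)=\tau e^{\lambda t}$, then $\zeta$ is a multiple of a shifted noninteger power, and Lemma 3.2 gives $\ell=\Omega(2^m)$ independent values. Otherwise, Lemma 3.4 or Lemma 3.5 gives a front for $k=\lfloor m/2\rfloor$. Lemma 3.3 then gives $\ell=\Omega(2^m/m^{3/2})$ independent values. In both cases, apply (5). The converse is Theorem 1.3. □

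For the costs $x^r$ with $r>1$ considered in [8], demands can be absorbed into the weights, so the result holds with unit demands. There is a reformulation of size $O(rmn)$ when $r$ is an integer. For every other $r$, size $\Omega(2^m/m)$ can be necessary. The exact reformulations here leave open how small approximate ones can be; for nonnegative polynomials in one variable, the conic models of [7] are a natural starting point.
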